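# Neutral, Sybilproof Wagering Without Arbitrage and Without a Commission

Claude

*Autonomous unpublished manuscript*

Chen et al. [2014] constructed wagering mechanisms for a binary event that are anonymous, individually rational, strictly incentive compatible, sybilproof, neutral, and free of arbitrage. Their mechanisms are only weakly budget balanced: the center keeps part of the stakes. We show that the center need not keep anything. For every finite set of outcomes, we construct a deterministic mechanism with the same six properties that is *exactly* budget balanced, for any number of agents and any wagers. Its payoffs are discontinuous in the reports. Some irregularity is unavoidable: for a binary event and three or more equal wagers, exact balance is impossible if payoffs are continuous in each agent's own report and differentiable, with nonzero slope, at some interior consensus. We also determine exactly which of these properties, together with normality, can be combined with budget balance.

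Additional Key Words and Phrases: Wagering mechanisms; budget balance; no arbitrage; neutrality; sybilproofness

## 1. INTRODUCTION

A wagering mechanism collects a forecast and a stake from each participant and redistributes the stakes once the outcome is known. The weighted score wagering mechanisms (WSWMs) of Lambert et al. [2008] do this truthfully and return every dollar to the participants.

Chen et al. [2014] showed that differentiable WSWMs admit arbitrage: a participant whose forecast lies suitably between the others cannot lose. Their no-arbitrage wagering mechanisms (NAWMs) hand this sure gain to the center. Their main result (Theorems 4.4, 5.3 and 5.8) is that, for a binary event, suitable NAWMs satisfy anonymity, individual rationality, incentive compatibility, sybilproofness, neutrality, no arbitrage, and *weak* budget balance.

The center's take is substantial. With the Brier rule and $n$ unit wagers it equals $\frac{n-2}{n-1}\sum_i(p_i-\bar p)^2$, where $\bar p$ is the mean report. To our knowledge, the later wagering mechanisms that remove arbitrage without such a commission either give up strict incentives or pay by lottery.

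We show that neither sacrifice is needed. Our contributions are the following:

1. For any finite number of outcomes, we construct a deterministic, discontinuous mechanism with all seven properties in which budget balance is exact (Theorem 4.1). This strengthens the result of Chen et al. both in the budget condition and in the outcome space.
2. We give a general method for combining countably many weakly truthful payoff rules into one strictly truthful, sybilproof mechanism (Theorem 3.1).
3. Adding normality gives eight properties. We show that a subset containing budget balance is satisfiable if and only if it omits one of anonymity, normality, neutrality, and no arbitrage (Theorem 5.1).
4. For a binary event and equal wagers, we compute the center's commission, to second order, in every anonymous, truthful, individually rational, weakly balanced, arbitrage-free mechanism that is regular near a consensus. It is $(n-2)/n$ times the agents' total expected gain (Theorem 5.2).

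The main difficulty is to have neutrality and sybilproofness together. Suppose a set of agents with equal wagers is symmetric under a transitive group of relabelings of the outcomes. One further agent who reports the uniform distribution is then paid the same in every outcome, so she must be paid zero. Sybilproofness and budget balance now imply that the symmetric set never loses money on average under the uniform distribution, *whoever else joins*. Yet each of its members must still face strict incentives. Most of Section 4 is devoted to reconciling these demands.

### 1.1. Other Related Work

The double clinching auction [Freeman et al. 2017] is budget balanced but only weakly incentive compatible. The parimutuel consensus mechanism [Freeman and Pennock 2018] is not incentive compatible. The closest earlier result is that of Chen et al. [2019], who obtain exact balance, strict incentives, and no arbitrage with *randomized* payoffs. There, no arbitrage means that some realization of the lottery is a loss. Luo et al. [2026] give one normal and one arbitrage-free mechanism, neither of which is budget balanced.

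Chun and Shachter [2011], Freeman et al. [2020], and Neyman and Roughgarden [2022] study a different notion of arbitrage, in which a coalition misreports in order to improve on its truthful payoff. We do not address that notion.

We borrow several ideas. Building a proper scoring rule from threshold scores goes back to Schervish [1989]. Letting third parties set the terms of a trade is familiar from McAfee [1992]. Payments of very different magnitudes appear in Freeman et al. [2020]. Pruss [2021] studies when domination theorems for scoring rules survive without continuity.

## 2. PRELIMINARIES

Sections 2.1 and 2.2 give the model and properties of Chen et al. [2014], stated for any finite number of outcomes. Section 2.3 introduces our building blocks.

### 2.1. Wagering Mechanisms

Let $\Omega$ be a set of $m\ge2$ outcomes. Agents are risk neutral and have immutable beliefs. Agent $i$ reports a distribution $p_i$ on $\Omega$ and wagers $w_i$. When $x$ occurs, she receives a net payoff $\Pi_i(\mathbf p,\mathbf w,x)\ge -w_i$. Let $W=\sum_iw_i$.

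Agents who wager nothing receive nothing and are ignored, and a lone agent receives nothing. No strict incentive can be asked for in those cases, so we assume $n\ge2$ positive wagers.

We center distributions at the uniform one and write $y_i=p_i-\mathbf 1/m$. Let $Y$ be the centered simplex, which spans the space $V$ of vectors with coordinate sum zero. We identify a payoff, that is, a function of the outcome, with the affine function $\phi$ on $V$ whose value $\phi[u]$ at $u\in Y$ is its expectation under belief $u$.

A payoff *has a loss* if it is negative in some outcome, or equivalently, somewhere on $Y$. It is *linear* if $\phi[0]=0$. A nonzero linear payoff has a loss, since its average over the outcomes is zero.

### 2.2. Properties of Wagering Mechanisms

Each property is required for all reports and wagers.

(a) **Anonymity:** Permuting the agents permutes their payoffs.

(b) **Budget balance:** $\sum_i\Pi_i=0$ in every outcome. *Weak* budget balance asks only that $\sum_i\Pi_i\le0$.

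(c) **Individual rationality:** For each belief, some report gives a nonnegative expected payoff whatever the others do.

(d) **Incentive compatibility:** Reporting her belief uniquely maximizes an agent's expected payoff.

(e) **Normality:** If $j\ne i$ changes his report to $i$'s belief, then $i$'s expected payoff strictly decreases.

(f) **Sybilproofness:** No division of an agent's wager among several identities, with arbitrary reports, gives her a higher expected total than her best single report.

(g) **Neutrality:** Payoffs are invariant under every relabeling of the outcomes.

(h) **No arbitrage:** Every agent's payoff is either zero in all outcomes or has a loss.

### 2.3. Step Scores and Layers

A *step score* $h$ assigns to each $y\in Y$ one of finitely many payoffs $h(y)$, so that $h(y)[y]\ge h(y')[y]$ for all $y,y'$. When equality holds, we say that $h(y')$ is *optimal at $y$*.

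A *layer* is a budget-balanced payoff rule with two further features. For each wager vector it takes only finitely many values. Truthful reporting is optimal, perhaps not uniquely, and has nonnegative expected payoff. A layer need not respect the bound $-w_i$.

Take finitely many step scores $h_a$ and weights $\alpha_a^{ij}=\alpha_a^{ji}\ge0$. The weights may depend on the wagers and, through finitely many values, on the reports of agents other than $i$ and $j$. The rule

$$M_i=\sum_{j\ne i}\sum_a\alpha_a^{ij}\big(h_a(y_i)-h_a(y_j)\big)\tag{1}$$

is a layer, which we call *pairwise*. The next lemma is immediate from (1).

**LEMMA 2.1.** *In a pairwise layer:*

1. *$M_i[y_i]=0$ if and only if $h_a(y_j)$ is optimal at $y_i$ whenever $\alpha^{ij}_a>0$.*
2. *If $h_a(y_j)$ is optimal at $y$ for every $a$, then $M_j[y]\ge0$, whoever else participates.*

## 3. LAYERED WAGERING MECHANISMS

We add up layers $M^0,M^1,\dots$ with weights that decay so quickly that each layer overwhelms all later ones. Two conditions on the sequence are needed.

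The sequence is *separating* if every misreport, for any belief and against any opponents, is strictly worse than the truth in some layer.

The layer $M^k$ is *safe* if the following holds. Suppose a truthful agent with belief $y$ has expected payoff zero in each of $M^0,\dots,M^k$. Then, however she splits her wager and whatever her identities report, their total payoff in $M^k$ is at most zero at $y$.

By budget balance, it is equivalent to ask that her opponents' total be at least zero at $y$. Lemma 2.1 therefore shows that **a pairwise layer with positive weights is safe**.

**THEOREM 3.1.** *Let $M^0,M^1,\dots$ be a separating sequence of safe layers. There are weights $\lambda_k(\mathbf w)>0$, symmetric in the wagers, such that $\Pi=\sum_k\lambda_k(\mathbf w)M^k$ satisfies the following:*

1. *$|\Pi_i|\le w_i^2/W\le w_i$ in every outcome.*
2. *$\Pi$ is budget balanced, individually rational, incentive compatible, and sybilproof.*
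3. *If the first nonzero payoff among $M^0_i,M^1_i,\dots$ is negative in outcome $x$, then so is $\Pi_i$.*

PROOF. Fix $\mathbf w$ with $n$ entries. All constants below are chosen to be valid for every ordering of $\mathbf w$. Let $B_k\ge1$ bound the absolute payoffs of $M^k$, and let $\delta_k>0$ be a lower bound on those that are nonzero. Let $\mathcal C(\mathbf w)$ be the finite set of wager vectors obtained by merging at least two, but not all, entries of $\mathbf w$.

Consider a split that turns some $\mathbf w'\in\mathcal C(\mathbf w)$ into $\mathbf w$. Let $\phi_k$ be the identities' total payoff in $M^k$. Let $G^l(y)\ge0$ be the agent's expected payoff in $M^l$ when she has belief $y$, does not split, and is truthful. Each $G^l$ is a maximum of finitely many affine functions.

We claim that there is $C_k\ge1$, independent of the split and of the reports, with

$$\phi_k[y]\le C_k\sum_{l\le k}G^l(y)\qquad\text{for all }y\in Y.\tag{2}$$

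To see this, divide $Y$ into finitely many polytopes on which the sum is affine. It suffices to check (2) at their vertices. Where the sum vanishes, safety gives $\phi_k\le0$. At the other vertices, a large $C_k$ works. Only finitely many tuples $(\phi_k,G^0,\dots,G^k)$ can occur, which proves the claim.

Now define $\lambda_k(\mathbf w)$, by induction on $n$ and then on $k$, as the largest number satisfying

$$\lambda_k(\mathbf w)B_k\le2^{-k-1}\min_iw_i^2/W,\tag{3}$$

$$\lambda_k(\mathbf w)B_k\le4^{\,l-k}\lambda_l(\mathbf w)\delta_l\qquad(l<k),\tag{4}$$

$$\lambda_k(\mathbf w)C_k\le2^{-k-1}\lambda_l(\mathbf w')\qquad(l\le k,\ \mathbf w'\in\mathcal C(\mathbf w)).\tag{5}$$

Inequality (3) gives convergence and part 1. By (4), the layers after $M^l$ contribute at most $\lambda_l\delta_l/3$ in absolute value, which gives part 3. Budget balance and individual rationality hold layer by layer, and separation makes incentives strict.

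It remains to prove sybilproofness. An agent with no opponents gets zero whether or not she splits. Otherwise, (2) and (5) give

$$\sum_k\lambda_k(\mathbf w)\phi_k[y]\le\sum_k2^{-k-1}\sum_{l\le k}\lambda_l(\mathbf w')G^l(y)\le\sum_l\lambda_l(\mathbf w')G^l(y).$$

The right side is her truthful expected payoff. □

## 4. BUDGET-BALANCED NO-ARBITRAGE MECHANISMS

We now state the main result.

**THEOREM 4.1.** *For every $m\ge2$, there is a deterministic wagering mechanism, defined for any number of agents and any wagers, that satisfies anonymity, exact budget balance, individual rationality, incentive compatibility, sybilproofness, neutrality, and no arbitrage.*

We use three families of layers, all anonymous and neutral. The first elicits the direction of $y_i$. The second elicits its length. The third covers one case with three agents that the second misses.

### 4.1. Eliciting the Direction

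For a nonzero linear payoff $\nu$ with rational coefficients, $y\mapsto\operatorname{sgn}(\nu[y])\,\nu$ is a step score. The *direction layer* of $\nu$ is the pairwise layer that gives weight 1 to this score and to each of its images under relabelings of $\Omega$. It is safe, and all its payoffs are linear.

We call the direction layer of a coordinate function $u\mapsto u(x)$ the *sign layer*.

### 4.2. Eliciting the Length

Fix an integer $1\le s<m$ and rationals $0<\eta<1$ and $t>0$. Throughout this subsection, $A$ and $B$ range over the $s$-element subsets of $\Omega$.

*Caps.* Let $\mathcal L_A$ be the set of linear payoffs

$$u\mapsto\big(u(a)-u(b)\big)-\eta\big(u(a')-u(b')\big),\qquad a,a'\in A,\quad b,b'\notin A.$$

Let $\tau_A(y)=\min_{\ell\in\mathcal L_A}\ell[y]$, and let $\ell_{A,y}$ be the average of the minimizers. Explicitly,

$$\tau_A(y)=\Big(\min_Ay-\max_{A^c}y\Big)-\eta\Big(\max_Ay-\min_{A^c}y\Big)\le(1-\eta)\Big(\min_Ay-\max_{A^c}y\Big).\tag{6}$$

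If $y\ne0$ and $\tau_A(y)\ge0$, then (6) shows that $\min_Ay>\max_{A^c}y$. So **each $y\neq0$ has $\tau_A(y)\ge0$ for at most one $A$**.

We say that agent $j$ is *in cap $A$* if $\tau_A(y_j)>t$. Each agent is in at most one cap. For $\theta\in\{0,t,\infty\}$, define

$$h_A^\theta(y)=\begin{cases}\text{the constant }-\theta&\text{if }\tau_A(y)>\theta,\\ -\ell_{A,y}&\text{otherwise.}\end{cases}$$

This is a step score, because $h^\theta_A(y)$ is an average of those payoffs among $-\theta$ and $-\mathcal L_A$ that are largest at $y$.

*Weights.* Let $v_A=m\mathbf 1_A-s\mathbf 1$. These are integer vectors in $V$. They sum to zero and have a common Euclidean norm $\rho\ge1$. For $d\in V$, put

$$\beta_A(d)=v_A\cdot d-\min_Bv_B\cdot d+\mathbf 1\{d\ne-v_B\text{ for all }B\}.$$

Because the norms are equal,

$$\beta_A(d)\ge0,\quad\text{with equality if and only if }d=-v_A.\tag{7}$$

Set $v_j=v_A$ if agent $j$ is in cap $A$, and $v_j=0$ if he is in no cap. Let $D=\sum_jv_j$, and let $N$ be the number of agents in caps. Let $D_{ij}$ and $N_{ij}$ be the same quantities with $i$ and $j$ removed. With $\epsilon=1/(3n^2\rho^2)$, define

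$$\alpha_A^{ij}=\epsilon^{N_{ij}}\beta_A(D_{ij}).$$

Finally, let $g(y)$ be the average of the payoffs $u\mapsto v_A\cdot u$ over those $A$ that maximize $v_A\cdot y$. This is a step score. It satisfies $g(0)=0$, and $g(y_j)[u]=v_j\cdot u$ for an agent $j$ in a cap.

*Layers.* The *cap block* of $(s,\eta,t)$ consists of four consecutive pairwise layers:

| Layer | Scores | Weights |
|---|---|---|
| $P$ | all $h_A^0$ and all $h_A^\infty$ | $1$ |
| $Q$ | $g$ | $\epsilon^{N_{ij}}$ |
| $K$ | all $h_A^\infty$ | $\alpha_A^{ij}$ |
| $H$ | all $h_A^t$ | $\alpha_A^{ij}$ |

The layer $H$ elicits length. The other three have linear payoffs, and their role is to overwhelm $H$ wherever it could offer arbitrage.

We first show that $H$ protects the symmetric sets described in the introduction.

**LEMMA 4.2.** *If a set $S$ of agents has $\sum_{j\in S}v_j=0$, then $\sum_{j\in S}H_j[0]\ge0$.*

PROOF. The value $h_A^t(y_j)[0]$ is $-t$ if $j$ is in cap $A$, and zero otherwise. So an agent in no cap has $H_j[0]\ge0$.

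Let $i$ be in cap $A$. If $j$ is in cap $B$, possibly equal to $A$, then

$$\beta_B(D_{ij})-\beta_A(D_{ij})=(v_j-v_i)\cdot(D-v_i-v_j)=(v_j-v_i)\cdot D,$$

since $\|v_i\|=\|v_j\|$. Summing over all opponents of $i$ gives

$$H_i[0]=t\,\epsilon^{N-2}\Big(\|D\|^2-N\,v_i\cdot D-\epsilon(n-N)\,\beta_A(D-v_i)\Big).$$

We have $\|D\|^2\ge\epsilon(n-N)\beta_A(D-v_i)$. Indeed, if $D=0$, both sides vanish by (7). Otherwise $\|D\|^2\ge1$, while $\beta_A(D-v_i)\le3n\rho^2$.

Hence $H_i[0]\ge-t\epsilon^{N-2}N\,v_i\cdot D$. This bound also holds for agents in no cap, and it sums to zero over $S$. □

Away from the uniform belief, the layer $P$ reduces matters to a single cap.

**LEMMA 4.3.** *Suppose $y_i\ne0$ and $P_i[y_i]=0$. If $\tau_A(y_i)<0$, then cap $A$ is empty and $h_A^t(y_j)$ is optimal at $y_i$ for every $j$. In particular, at most one cap is occupied.*

PROOF. By Lemma 2.1, $h_A^0(y_j)[y_i]=-\tau_A(y_i)>0$. So $h_A^0(y_j)\ne0$, and therefore $\tau_A(y_j)\le0$. It follows that $j$ is not in cap $A$ and that $h_A^t(y_j)=h_A^0(y_j)$. The value of this payoff at $y_i$ is $-\tau_A(y_i)$, which is optimal for $h_A^t$. □

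**LEMMA 4.4.** *All four layers of a cap block are safe. Moreover, if $P_i=Q_i=K_i=0$, then $H_i$ is zero or has a loss.*

PROOF. *Safety.* The layers $P$ and $Q$ have positive weights. Safety of $K$ follows by applying Lemma 2.1(1) to $P$ and Lemma 2.1(2) to $K$.

For $H$, suppose a truthful agent $i$ with opponents $S$ has $P_i[y_i]=H_i[y_i]=0$.

If $y_i=0$, then $H_i[0]=0$ forces $\beta_A(D-v_A)=0$ for each occupied cap $A$. By (7), $D=0$. This also holds if no cap is occupied. Thus $\sum_{j\in S}v_j=0$, and Lemma 4.2 applies to the profile after any split.

If $y_i\ne0$, we show that $h_A^t(y_j)$ is optimal at $y_i$ for all $A$ and all $j\in S$. Safety then follows from Lemma 2.1(2). Lemma 4.3 covers every $A$ with $\tau_A(y_i)<0$. If $\tau_A(y_i)\ge0$, then all other caps are empty, so $D_{ij}$ is a nonnegative multiple of $v_A$. Then $\alpha_A^{ij}>0$ by (7), and Lemma 2.1(1) gives optimality.

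*Losses.* Suppose $P_i=Q_i=K_i=0$.

If $y_i=0$, then $Q_i[u]=-\epsilon^{N-1}(D+\epsilon z)\cdot u$ for some $z\in V$ with $\|z\|\le n\rho$. Since $D$ is an integer vector and $\epsilon n\rho<1$, the equation $Q_i=0$ forces $D=0$. By (7), $H_i[0]=0$. So $H_i$ is linear, and is zero or has a loss.

If $y_i\ne0$, at most one cap is occupied. If none is, then $H_i=K_i=0$. Otherwise, let $A$ be the occupied cap. Put $e_j=\ell_{A,y_j}-t$ if $j$ is in cap $A$, and $e_j=0$ if not. Then

$$H_i=H_i-K_i=\sum_{j\ne i}\alpha_A^{ij}(e_i-e_j).$$

Let $u^*\in Y$ correspond to the uniform distribution on $A$. Every member of $\mathcal L_A$ equals $(1-\eta)/s$ at $u^*$. By (6), $\tau_A\le(1-\eta)/s$ on $Y$, so $(1-\eta)/s>t$. For a single real number $c$, we therefore have

$$H_i[0]=-ct,\qquad H_i[u^*]=c\big((1-\eta)/s-t\big).$$

If $c\ne0$, one of these values is negative. If $c=0$, then $H_i$ is linear. □

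### 4.3. Three Agents

With three agents, both of an agent's weights $\alpha_A^{ij}$ can vanish. We repair this with a trade that involves all three agents at once.

Fix rationals $0<r<1/(2m^2)$ and $t>0$. For an outcome $x$, define the payoffs

$$e_+[u]=u(x)/r-1,\qquad e_-[u]=-u(x)/t-1,$$

and the step scores

$$b_+(y)=\mathbf 1\{y(x)>r\}\,e_+,\qquad b_-(y)=\mathbf 1\{y(x)<-t\}\,e_-,\qquad b_0(y)=\mathbf 1\{y(x)>0\}(e_+-e_-).$$

The rule $R$ with parameters $(r,t)$ is zero for $n\ge4$. For $n=2$, it is the pairwise layer that gives weight 1 to these scores for every $x$. For $n=3$, it makes the following transfers for every $x$ and every ordering $(i,j,k)$ of the agents with $y_i(x)>r$ and $y_k(x)>0$:

- If $-t\le y_j(x)\le r$, then $j$ pays $e_+$ to $i$.
- If $y_j(x)<-t$, then $j$ pays $e_+-e_-$ to $k$.

**LEMMA 4.5.** *The rule $R$ is a safe layer. If $n=3$ and an agent's payoff in the sign layer is zero, then her payoff in $R$ is zero or has a loss.*

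PROOF. Let $n=3$. For each $x$ and each ordering, agents $i$, $k$, and $j$ receive, respectively,

$$b_+(y_i),\qquad b_0(y_k),\qquad b_+(y_j)+b_-(y_j)-e_+,\tag{8}$$

each multiplied by an indicator that depends only on the other two reports. So truthful reporting is optimal. Each expression in (8) is nonnegative at any belief where its scores are optimal. Hence $R$ is a layer.

For safety, only a split from two agents to three matters. If the unsplit agent has expected payoff zero in $R$, then all of her opponent's scores are optimal at her belief. By (8), that opponent has a nonnegative payoff at her belief after the split.

For the last claim, call the agent 1, and write $\sigma_j(x)=\operatorname{sgn}y_j(x)$. By hypothesis,

$$\sum_x\big(2\sigma_1(x)-\sigma_2(x)-\sigma_3(x)\big)\,u(x)=0\qquad\text{for all }u\in V.$$

At $u=y_1$ every term is nonnegative, so the coefficient vanishes wherever $\sigma_1(x)\ne0$. At $u=y_2+y_3$, each remaining nonzero coefficient would contribute a negative term. So all coefficients vanish.

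Consequently, if two agents have $y_j(x)>0$, so does the third. Transfers of the second kind therefore do not occur, and

$$r\,R_1[u]=\sum_xc_x\big(u(x)-r\big)$$

for integers $|c_x|\le2$. Moreover, $c_x=0$ whenever $y_1(x)\le0$, which is the case for some $x$.

If $c\ne0$, then $c$ is not constant, so its minimum is at least $1/m$ below its mean. In an outcome that attains this minimum, $rR_1$ is at most $-1/m+2mr<0$. □

### 4.4. Combining the Layers

PROOF OF THEOREM 4.1. List all direction layers, cap blocks, and layers $R$ in one sequence, with the sign layer before every $R$. All these layers are safe.

*The sequence is separating.* Let agent $i$ believe $y$ and report $y'\ne y$. Suppose first that $y\ne0$ and that $y'$ is not a positive multiple of $y$. Then some rational $\nu$ has $\nu[y]>0\ge\nu[y']$, and its direction layer strictly penalizes the misreport.

Otherwise $y'\ne0$ and $y=\gamma y'$, with $\gamma\ge0$ and $\gamma\ne1$. Sort the coordinates of $y'$ in decreasing order. Choose $s$ such that they drop strictly after position $s$, taking $s\ne m/2$ if possible. Let $A$ be the set of the top $s$ outcomes.

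If $s\ne m/2$, choose $\eta$ so small that $\tau_A(y')>0$. If $s=m/2$, then $y'$ is a positive multiple of $v_A$, and $\eta=1/2$ gives $\tau_A(y')>0$.

Choose a rational $t$ strictly between $\tau_A(y')$ and $\tau_A(y)=\gamma\tau_A(y')$. Then $h_A^t(y')$ is not optimal at $y$. So $H$ strictly penalizes the misreport unless $\alpha_A^{ij}=0$ for all $j\ne i$.

In that event, (7) gives $D_{ij}=-v_A$ for all $j\ne i$. All opponents then have the same vector $v_j=v$, and $(n-2)v=-v_A$. Comparing norms and entries gives $n=3$ and $s=m/2$, with both opponents in cap $A^c$.

Consider such an opponent $j$. Since $\eta=1/2$ and $\tau_{A^c}(y_j)>0$, equation (6) gives

$$\min_{A^c}y_j>\tfrac12\Big(\max_{A^c}y_j+\max_Ay_j\Big)\ge0.$$

The last inequality holds because the coordinates of $y_j$ average to zero and $|A|=|A^c|$.

Fix $x\notin A$. Both opponents are positive at $x$, while $y(x)$ and $y'(x)$ are distinct and nonpositive. Choose a rational $t'>0$ with $-t'$ strictly between them, and an admissible $r$ below both opponents' coordinates at $x$. In the layer $R$ with parameters $(r,t')$, our agent receives the third expression of (8), whose term $b_-$ strictly penalizes the misreport. This proves separation.

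Theorem 3.1 now gives a budget-balanced, individually rational, incentive compatible, and sybilproof mechanism $\Pi$. It is anonymous and neutral, because the layers are and the weights are symmetric in the wagers.

*No arbitrage.* Let $n\ge3$, and consider an agent's first nonzero layer, if she has one. If that payoff is linear, it has a loss. Otherwise the layer is some $H$ or $R$, and the payoff has a loss by Lemma 4.4 or Lemma 4.5. By Theorem 3.1(3), so does $\Pi_i$.

For $n=2$, equal reports give zero payoffs. If $y_1\ne y_2$, incentive compatibility therefore gives $\Pi_2[y_2]>0$. Hence $\Pi_1[y_2]<0$, and symmetrically $\Pi_2[y_1]<0$. □

*Remark 4.6.* The bets need not all be small. Let $M^0$ be the pairwise layer with weights $w_iw_j/W$ and the score that divides one dollar equally among the reported most likely outcomes. This layer is linear and sybilproof, and $|M_i^0|\le w_i-w_i^2/W$. Put it first in the sequence. By Theorem 3.1, $M^0+\zeta\Pi$ then has all seven properties for every $0<\zeta\le1$. So the mechanism can be an arbitrarily small perturbation of a weakly truthful weighted score mechanism at full stakes.

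## 5. LIMITS OF BUDGET-BALANCED WAGERING

Theorem 4.1 provides neither normality nor smoothness. This section explains why.

### 5.1. Adding Normality

**THEOREM 5.1.** *Fix $m\ge2$. A subset of properties (a)–(h) that contains budget balance is satisfied by some deterministic mechanism if and only if it omits at least one of anonymity, normality, neutrality, and no arbitrage.*

PROOF. Suppose all four hold together with budget balance. Take $m+1$ agents with equal wagers who all report the uniform distribution. Their payoffs are zero.

As in the proof of Theorem 3.4 of Chen et al. [2014], change the opponents' reports one at a time, here to the $m$ point masses. By normality, each change strictly raises the remaining agent's expected payoff under the uniform belief. In the final profile, relabeling the outcomes only permutes her opponents. So her payoff is the same in every outcome, and it is positive. This is arbitrage.

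For the converse, we omit one property at a time.

*Omitting normality.* This is Theorem 4.1.

*Omitting no arbitrage.* Take the WSWM $\Pi_i=\sum_j\frac{w_iw_j}{W}\big(h(p_i)-h(p_j)\big)$, where $h$ is the Brier rule scaled to $[0,1]$ [Lambert et al. 2008]. The other seven properties can be read off this formula.

In the last two cases we use the threshold scores $h_{x,t}(p)=\mathbf 1\{p(x)>t\}(\mathbf 1_x-t)$ for rational $t\in(0,1)$. For any $p'\ne p$, one of them is strictly suboptimal at $p$ when $p'$ is reported. So pairwise layers that use all these scores, with positive weights independent of the reports, are safe and separating. By (1), the resulting mechanism is normal.

*Omitting neutrality.* Use one layer for each $(x,t)$, with weights $w_iw_j/W$. Each payoff in such a layer is a multiple of $\mathbf 1_x-t$, so it is zero or has a loss. Apply Theorem 3.1.

*Omitting anonymity.* Use one layer for each $t$, with the neutral score $h_t=\sum_xh_{x,t}$ and weights $\kappa^{i+j}$.

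Any nonzero difference $h_t(p_i)-h_t(p_j)$ has a loss. Indeed, if $p_j(x)>t\ge p_i(x)$ for some $x$, it is negative in expectation under $p_j$. Otherwise it equals $\mathbf 1_F-t|F|$ for a nonempty set $F$ on which $p_i>p_j$. Such an $F$ is not all of $\Omega$, and the difference is negative outside $F$.

There are finitely many such differences. So for large $\kappa=\kappa(t)$, the nonzero term of (1) with the largest $j$ keeps its loss in the sum. Apply Theorem 3.1. □

### 5.2. Smooth Mechanisms

Let $\Omega=\{0,1\}$, and let $p_i$ now denote the reported probability of outcome 1. Fix $n$ equal wagers. Write $q_i(\mathbf p)=\Pi_i(\mathbf p,1)-\Pi_i(\mathbf p,0)$, and let $G_i(\mathbf p)$ be agent $i$'s expected payoff under $p_i$.

**THEOREM 5.2.** *Let $\Pi$ satisfy anonymity, weak budget balance, individual rationality, incentive compatibility, and no arbitrage. Suppose each payoff is continuous in the agent's own report. Suppose also that payoffs are differentiable at $\mathbf p=c\mathbf 1$ for some $c\in(0,1)$, with $L=\partial q_i/\partial p_i\ne0$ there. Let $\Delta=\max_i|p_i-c|$ and $U=\sum_i(p_i-\bar p)^2$. Then, as $\Delta\to0$,*

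$$\sum_iG_i=\frac{Ln^2}{2(n-1)^2}\,U+o(\Delta^2),\qquad-\mathbb E_{X\sim c}\sum_i\Pi_i=\frac{n-2}{n}\sum_iG_i+o(\Delta^2).$$

*In particular, $\Pi$ is not exactly budget balanced if $n\ge3$.*

PROOF. At any interior consensus, the payoffs are equal, nonpositive, and nonnegative in expectation, so they vanish. Let $\mu_i$ be the mean of the reports other than $p_i$. Anonymity and differentiability then give

$$q_i=L(p_i-\mu_i)+o(\Delta).$$

By incentive compatibility, $G_i$ is convex in $p_i$ with subgradient $q_i$. Hence $L>0$. Since $q_i$ is continuous in $p_i$, it is the derivative of $G_i$, and it vanishes at some report $r_i=\mu_i+o(\Delta)$.

At that report the payoff is constant and nonnegative, so by no arbitrage it is zero. Integrating from $r_i$ gives $G_i=\frac L2(p_i-\mu_i)^2+o(\Delta^2)$. Since $p_i-\mu_i=\frac n{n-1}(p_i-\bar p)$, the first formula follows.

For the second formula, note that $\mathbb E_{X\sim c}\Pi_i=G_i-(p_i-c)q_i$, and that

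$$\sum_i(p_i-c)q_i=\frac{Ln}{n-1}\,U+o(\Delta^2)=\frac{2(n-1)}{n}\sum_iG_i+o(\Delta^2).$$

Finally, if only one report differs from $c$, then $U$ is of order $\Delta^2$. The center's expected profit is then positive for $n\ge3$ and small $\Delta$. □

## 6. CONCLUSION

The commission charged by NAWMs is not forced by anonymity, individual rationality, incentive compatibility, sybilproofness, neutrality, and no arbitrage. For any finite number of outcomes, these six properties are compatible with exact budget balance. Under the regularity assumptions of Theorem 5.2, however, the commission is forced, and its second-order size is fixed.

Our construction is an existence result and has limitations. Its payoffs are discontinuous, and its incentives for fine distinctions, though strict, are very weak. Property (h) concerns a single report. We make no claim about the combined payoff of a coalition, or about the average payoff of a lottery over reports.

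It remains open whether a continuous mechanism that violates the regularity assumptions of Theorem 5.2 can have all seven properties with exact balance. The question of Chen et al. [2014] of characterizing all mechanisms with their seven properties also remains open. Any answer must include the mechanisms constructed here.

## REFERENCES

CHEN, Y., DEVANUR, N. R., PENNOCK, D. M., AND VAUGHAN, J. W. 2014. Removing arbitrage from wagering mechanisms. In *ACM Conference on Economics and Computation*. 377–394.

CHEN, Y., LIU, Y., AND WANG, J. 2019. Randomized wagering mechanisms. In *AAAI Conference on Artificial Intelligence*. arXiv:1809.04136.

CHUN, S. AND SHACHTER, R. D. 2011. Strictly proper mechanisms with cooperating players. In *Conference on Uncertainty in Artificial Intelligence*. 125–134.

FREEMAN, R. AND PENNOCK, D. M. 2018. An axiomatic view of the parimutuel consensus wagering mechanism. In *International Joint Conference on Artificial Intelligence*.

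FREEMAN, R., PENNOCK, D. M., PETERS, D., AND WAGGONER, B. 2020. Preventing arbitrage from collusion when eliciting probabilities. In *AAAI Conference on Artificial Intelligence*. 1958–1965.

FREEMAN, R., PENNOCK, D. M., AND VAUGHAN, J. W. 2017. The double clinching auction for wagering. In *ACM Conference on Economics and Computation*.

LAMBERT, N., LANGFORD, J., WORTMAN, J., CHEN, Y., REEVES, D. M., SHOHAM, Y., AND PENNOCK, D. M. 2008. Self-financed wagering mechanisms for forecasting. In *ACM Conference on Electronic Commerce*. 170–179.

LUO, Y., PENNOCK, D. M., AND WANG, X. 2026. Decentralized aggregation of LLM predictions via wagering mechanisms. arXiv:2607.04389.

MCAFEE, R. P. 1992. A dominant strategy double auction. *Journal of Economic Theory 56*, 2, 434–450.

NEYMAN, E. AND ROUGHGARDEN, T. 2022. Strictly proper contract functions can be arbitrage-free. In *AAAI Conference on Artificial Intelligence*. arXiv:2109.01308.

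PRUSS, A. R. 2021. Necessary and sufficient conditions for domination results for proper scoring rules. arXiv:2103.00085.

SCHERVISH, M. J. 1989. A general method for comparing probability assessors. *Annals of Statistics 17*, 4, 1856–1879.
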